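# Task Scheduling with Bandit Feedback: Tight Dimension-Free Rates under Corrupted Task Pools

Claude

*Autonomous unpublished manuscript*

## Abstract

A bandit task scheduler trains a model from two sources: pools of candidate tasks, most of which may be corrupted, and scalar validation rewards. The pools alone cannot identify the target, and the rewards alone require a number of queries that grows with the number of parameters. We show that the two sources together remove the dependence on dimension, and we determine the optimal rates up to logarithmic factors. Suppose that each pool of $N$ candidates contains one clean task and $N-1$ adversarial ones. Finding an $\epsilon$-stationary point of a smooth non-convex loss then takes $\epsilon^{-4}\log N$ iterations with exact rewards and $\epsilon^{-6}\log N$ with rewards from a sampled validation task. It takes $N\epsilon^{-8}$ if that task may only evaluate the candidates' own updates, as in existing bandit schedulers, and $N\epsilon^{-10}$ with independently noisy rewards. For convex losses, the first three exponents are $2$, $4$ and $6$. Thus exploring outside the set of arms gives a polynomial gain in $1/\epsilon$ and an exponential gain in $N$.

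## 1 Introduction

Meta-learning algorithms usually sample their training tasks uniformly. This fails when the available tasks are noisy or their distribution is skewed. Qi et al. [1] proposed to treat task selection as a bandit problem. In each iteration their scheduler, BASS, receives a pool of candidate tasks and regards each one as an arm. The reward of a chosen arm is computed from the loss of the corresponding updated model on sampled validation tasks. They argue that exploration is needed, and they seek a guarantee for over-parameterized models.

This raises a basic question: **can a few noisy numbers per iteration steer an arbitrarily large model through mostly corrupted data, and at what rate?** Robust aggregation does not answer it, because the clean tasks are in the minority. Zeroth-order optimization does not answer it either, because its cost grows with the dimension $p$. It is also not enough to test which candidate is clean. The clean gradient is itself stochastic, and a corrupted candidate can look like another draw from the same distribution.

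We answer the question for four kinds of reward. Our contributions are as follows.

- **[Problem and Proposed Framework]** We give a scheduler whose guarantee is independent of $p$, even if all candidates but one are chosen by an adaptive adversary. No sparsity, low-rank or kernel assumption is needed. In the non-convex case, the model moves only by ordinary gradient steps on selected tasks.
- **[Lower Bounds]** We prove matching lower bounds for all algorithms. They rest on pools that contain a clean stochastic gradient although their distribution reveals essentially nothing about its mean.
- **[Value of Exploration]** If rewards are available only for arms, the optimal convex rate after $K$ iterations is $(N/K)^{1/6}$, however the arms are explored. Evaluating the same validation task at a random perturbation of the model improves the rate to $(\log N/K)^{1/4}$. Both statements hold up to logarithmic factors.

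## 2 Related Works

**Task Scheduling.** Schedulers driven by validation feedback or learning progress appear in [1, 2, 3]. Xu and Tewari [4] study the statistical value of curricula in linear models. These works do not determine the cost of scalar feedback when the pool is adversarial.

**Learning from a Corrupted Majority.** Semi-verified learning [6] combines untrusted data with trusted samples that are observed in full. The closest protocol to ours is Zeno [5], which ranks candidate updates by their decrease of a sampled validation loss. Its guarantee has an additive term that does not vanish with the number of iterations. We are not aware of earlier minimax rates for this feedback.

**Zeroth-Order Optimization.** Without a pool, convex optimization requires order $p/\epsilon^2$ paired evaluations [7], and at least order $p^2/\epsilon^2$ independently noisy ones [8]. Improvements are known under conditions on the Hessian [11], or with side information about the gradient [9, 10, 12]. In our setting, a given candidate need not be correlated with the gradient at all.

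**Techniques.** Our estimators use constrained estimation from random measurements [13, 14], Blackwell's approachability rule [15], importance weighting [16], and randomized multilevel debiasing [17, 18]. The non-convex lower bound adapts the chain of Carmon et al. [19] and the noise gating of Arjevani et al. [20]. One information bound is related to lower bounds for adaptive sensing [21]. The new parts are the rates, the pool constructions, and their embedding in a chain whose every link is a separate estimation problem.

## 3 Problem Definition and Learning Objective

Let $f(\Theta;\mathcal T)$ be the loss of meta-parameters $\Theta\in\mathbb R^p$ after adaptation to task $\mathcal T$. For the clean task distribution $\mathcal P$, define $F(\Theta)=\mathbb E_{\mathcal T\sim\mathcal P}f(\Theta;\mathcal T)$. We assume $\|\nabla f\|\le1$. Each $\nabla f(\cdot;\mathcal T)$ is $\beta$-Lipschitz for a known finite $\beta$, on which no rate will depend.

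**Meta-training Process.** In iteration $k$, the learner chooses $\Theta_k$ and a fresh task $\mathcal T_k\sim\mathcal P$ is drawn. An adversary who knows the instance, the past and $\mathcal T_k$ presents a pool $g_{k,1},\dots,g_{k,N}$ of vectors of norm at most one. The only other requirement is that one of them equals $\nabla f(\Theta_k;\mathcal T_k)$.

**Rewards.** The learner then chooses at most $B$ displacements $\Delta$, where $B$ is a fixed constant. It receives one number for each, according to one of four models.

| Feedback | Allowed $\Delta$ | Observation |
|---|---|---|
| Exact | any | $F(\Theta_k+\Delta)-F(\Theta_k)$ |
| Paired | any | $f(\Theta_k+\Delta;\mathcal T')-f(\Theta_k;\mathcal T')$ |
| Arm | $-hg_{k,i}$ with $h>0$, for distinct $i$ | $f(\Theta_k+\Delta;\mathcal T')-f(\Theta_k;\mathcal T')$ |
| Unpaired | any | $F(\Theta_k+\Delta)-F(\Theta_k)+\zeta$ |

Here $\mathcal T'\sim\mathcal P$ is a fresh validation task shared by the $B$ evaluations, and the variables $\zeta$ are independent standard Gaussians. Arm feedback is the reward of [1], up to sign, measured relative to the current model. Unpaired feedback is the usual noisy function-value oracle.

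**Learning Objective.** We consider two classes.

- **Non-convex:** $F$ is $1$-smooth and $F(0)-\inf F\le1$. The goal is $\mathbb E\|\nabla F(\widehat\Theta)\|\le\epsilon$.
- **Convex:** $F$ is convex. The goal is $\|\widehat\Theta\|\le1$ and $\mathbb EF(\widehat\Theta)-\min_{\|\Theta\|\le1}F(\Theta)\le\epsilon$.

Let $K^*(\epsilon)$ be the least $K$ such that, for every $p$ and $\beta$, some learner meets the goal in $K$ iterations against all instances and adversaries.

**Remark 1 (Skewed Task Distributions).** Suppose candidates are independent draws from a distribution $\mathcal Q\ge\alpha\mathcal P$. Write $\mathcal Q=\alpha\mathcal P+(1-\alpha)\mathcal Q'$. If $N\ge\alpha^{-1}\log(K/\epsilon)$, all $K$ pools contain a clean draw with probability at least $1-\epsilon$. Hence our upper bounds also cover skewed sampling.

Throughout, $c$ and $C$ are positive constants that depend only on $B$.

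## 4 Proposed Framework: Probe and Select

The scheduler alternates between estimating the gradient and selecting tasks whose average follows the estimate.

---

**Algorithm 1: Probe and Select**

1. **Input:** accuracy $\delta$. Set $M=\lceil\delta^{-2}\rceil$, $\gamma=1/16$ and $\Theta=0$.
2. **For** each of $M$ epochs:
   - *Exploration.* Hold $\Theta$ fixed and compute an estimate $w$ of $\nabla F(\Theta)$ as in Subsections 4.1–4.2.
   - *Exploitation.* Set $e=0$. For $M$ iterations, select the candidate $g$ that minimizes $\langle e,g\rangle$, and update $\Theta\leftarrow\Theta-(\gamma/M)g$ and $e\leftarrow e+g-w$.
3. **Output:** the starting point of a uniformly random epoch.

---

### 4.1 Formulating the Candidate Set

Collect $M$ pools at $\Theta$, and define

$$
\mathcal A=\Big\{\frac1M\sum_{k=1}^M g_{k,i_k}:\ i_1,\dots,i_M\in[N]\Big\},\qquad \mathcal C=\operatorname{conv}\mathcal A .
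$$

Write $\mu=\nabla F(\Theta)$. The average $\bar g$ of the clean gradients belongs to $\mathcal A$, and

$$
\mathbb E\|\bar g-\mu\|^2\le\delta^2. \tag{1}
$$

Whatever the adversary does, a standard Gaussian vector $a$ satisfies

$$
\mathbb E_a\sup_{x\in\mathcal C}\langle a,x\rangle=\frac1M\sum_k\mathbb E_a\max_i\langle a,g_{k,i}\rangle\le\sqrt{2\log N}. \tag{2}
$$

Thus $\mathcal C$ nearly contains the gradient, and its complexity does not depend on $p$.

### 4.2 Estimating the Gradient from Rewards

We spend $n$ further iterations at $\Theta$, with one reward in each. For a direction $a_j$, let $R_j$ be the observation at displacement $ha_j$, divided by $h$. In the first three cases below, $h$ is arbitrarily small.

**Exact Feedback.** Draw $a_j\sim\mathcal N(0,I_p)$. Return a minimizer $w\in\mathcal C$ of $\sum_j(\langle a_j,w\rangle-R_j)^2$.

**Paired Feedback.** Draw $a_j\sim\mathcal N(0,I_p)$. Return the Euclidean projection of $\frac1n\sum_jR_ja_j$ onto $\mathcal C$.

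**Arm Feedback.** Index the $n$ new pools by $j$. Choose $I_j$ uniformly from $[N]$ and take $a_j=-g_{j,I_j}$. For each $x\in\mathcal A$, simulate the exploitation rule with target $x$ on these pools, without moving $\Theta$. Let $\pi_x(j)$ be its choices, and put

$$
m_x=\frac1n\sum_jg_{j,\pi_x(j)},\qquad \rho_x=-\frac Nn\sum_j\mathbf 1\{I_j=\pi_x(j)\}R_j .
$$

Return $m_x$ for an $x$ that minimizes $\|m_x\|^2-2\rho_x$.

**Unpaired Feedback.** Proceed as for paired feedback, but draw $a_j$ from the standard Gaussian on the span of the $MN$ stored candidates, and take $h=\delta/\sqrt{MN}$.

**Remark 2 (Computation).** The estimators other than the one for arm feedback are convex quadratic programs in $MN$ variables. The arm estimator enumerates $\mathcal A$. Appendix B.1 also gives a polynomial-time arm estimator with the same exponent of $\delta$, and with $N^2$ in place of $N\log N$.

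## 5 Theoretical Analysis

**Theorem 5.1.** *Let $\epsilon$ be sufficiently small and $2\le N\le\exp(\epsilon^{-1/2})$. Then $K^*(\epsilon)$ has the following order.*

| Feedback | Non-convex | Convex |
|---|---|---|
| Exact | $\widetilde\Theta(\epsilon^{-4}\log N)$ | $\widetilde\Theta(\epsilon^{-2}\log N)$ |
| Paired | $\widetilde\Theta(\epsilon^{-6}\log N)$ | $\widetilde\Theta(\epsilon^{-4}\log N)$ |
| Arm | $\widetilde\Theta(N\epsilon^{-8})$ | $\widetilde\Theta(N\epsilon^{-6})$ |
| Unpaired | $\widetilde\Theta(N\epsilon^{-10})$ | not determined here |

*The notation hides powers of $\log(1/\epsilon)$ in the first two rows, and powers of $\log(N/\epsilon)$ in the last two. The upper bounds use $B=1$ and hold for every $N\ge2$. Algorithm 1 attains the non-convex bounds. The lower bounds hold for every fixed $B$, in dimension polynomial in $N$ and $1/\epsilon$.*

The proof is in Appendix B. The exponents have a simple explanation. At accuracy $\epsilon$, the pools leave about $\epsilon^{-2}\log N$ degrees of freedom of the gradient undetermined. An exact reward fixes one of them. In the hard instances, a paired reward supplies about $\epsilon^2$ nats of information, an arm reward about $\epsilon^4/N$, and an unpaired reward about $\epsilon^6/N$. A convex problem costs essentially one such gradient estimate. A non-convex problem can force $\epsilon^{-2}$ independent estimates.

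The first row matches the optimal rates of clean stochastic gradient descent [20], up to logarithms. So exact rewards make an adversarial majority almost harmless. The second row is the zeroth-order bound $p/\epsilon^2$ of [7], with $p$ replaced by $\epsilon^{-2}\log N$.

The third row limits every scheduler that uses arm feedback, regardless of its reward model or exploration bonus. A learner told which task is clean has convex error $O(K^{-1/2})$. For fixed $N$, the gap to that learner is therefore $\widetilde\Theta(K^{-1/6})$. This differs from the $K^{-1/2}$ term in [1], whose bound concerns learning rates inverse-polynomial in $K$ and a comparator restricted to those rates.

## 6 Conclusion

One clean task per pool and one scalar reward per iteration suffice to train a model of any dimension. We determined the cost for smooth non-convex losses under four feedback models, and for convex losses under three. The comparison shows that an optimal scheduler must use its validation tasks to evaluate directions other than the candidate updates.

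## A Appendix: Limitation

The model treats validation as a black box. A learner that can differentiate through fresh validation tasks could train on them directly. Our convex algorithm uses signed combinations of candidate gradients, and we do not know whether selection alone attains its rates. The non-convex lower bound allows $\beta$ to grow as $1/\epsilon$, so bounded $\beta$ might permit variance reduction. The convex rate with unpaired feedback remains open. We report no experiments.

## B Appendix: Theoretical Analysis

### B.1 Performance Guarantee for the Exploration Module

**Lemma B.1 (Tracking).** *Fix $\|w\|\le1$, $b\ge0$ and $e_0=0$. For $j\le n$, receive a pool at a point $\Theta_j$ determined by the past. Select the candidate $g_j$ minimizing $\langle e_{j-1},g\rangle$, and put $e_j=e_{j-1}+g_j-w$. If $\|\nabla F(\Theta_j)-w\|\le b+\|e_{j-1}\|/n$ for all $j$, then*

$$
\mathbb E\|e_n/n\|^2\le21(b^2+4/n).
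$$

**Proof.** The selected candidate has no larger inner product with $e_{j-1}$ than the clean one. Hence

$$
\begin{aligned}
\mathbb E[\|e_j\|^2\mid\text{past}]
&\le\|e_{j-1}\|^2+2\langle e_{j-1},\nabla F(\Theta_j)-w\rangle+4\\
&\le(1+3/n)\|e_{j-1}\|^2+nb^2+4 .
\end{aligned}
$$

Iterate, using $(1+3/n)^n<21$. $\square$

**Lemma B.2 (Estimation).** *For $0<\delta\le1$, the estimators of Subsection 4.2 satisfy $\|w\|\le1$ and $\mathbb E\|w-\mu\|^2\le C\delta^2$ with $n=\lceil\Lambda\delta^{-q}\rceil$. For exact, paired, arm and unpaired feedback, respectively,*

$$
(\Lambda,q)=(\log N,2),\quad(\log N,4),\quad(N\log N,6),\quad(N\log N,8).
$$

**Proof.** Each estimate is a convex combination of candidates, so $\|w\|\le1$. In the first three cases, $R_j$ differs from a directional derivative by at most $\beta h\|a_j\|^2/2$. This adds to the bounds below a term that tends to zero uniformly with $h$. We choose $h$ to make it at most $\delta^2$ and omit it. We condition on the first $M$ pools and their clean indices, and apply (1) at the end.

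**[Exact feedback]** We use the matrix deviation inequality [14]. Let $A$ have $n$ independent standard Gaussian rows, and let $U$ be a bounded set containing $0$. With probability at least $1-2e^{-t^2}$,

$$
\sup_{x\in U}\big|\|Ax\|-\sqrt n\|x\|\big|\le C\Big(\mathbb E_a\sup_{x\in U}\langle a,x\rangle+t\sup_{x\in U}\|x\|\Big).
$$

For $U=\mathcal C-\bar g$, call the left side $Z$. By (2), $\mathbb EZ^2\le C\log N$. Optimality of $w$ gives $\|A(w-\mu)\|\le\|A(\bar g-\mu)\|$. Therefore

$$
\sqrt n\|w-\bar g\|\le2\|A(\bar g-\mu)\|+Z .
$$

Squaring gives $\mathbb E\|w-\bar g\|^2\le8\|\bar g-\mu\|^2+C(\log N)/n$.

**[Paired and unpaired feedback]** Let $X_j=R_ja_j$, with average $\bar X$. We need two properties:

1. $|\langle\mathbb EX_j-\mu,x\rangle|\le\delta\|x\|$ for $x$ in the span of the stored candidates.
2. $\langle X_j,g\rangle$ has sub-exponential norm at most $\nu$ for each stored candidate $g$.

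For paired feedback, $\mathbb EX_j=\mu$. Given the validation task, $\langle X_j,g\rangle$ is a product of two centered Gaussians of variance at most one, so $\nu=C$.

For unpaired feedback, Gaussian integration by parts shows that $\mathbb EX_j$ is the projection of $\mathbb E\nabla F(\Theta+ha_j)$ onto the span. Smoothness and $h\,\mathbb E\|a_j\|\le\delta$ give the first property. Since $|R_j|\le\|a_j\|+|\zeta_j|/h$, the second holds with $\nu=C\sqrt{MN}/\delta$.

The optimality condition for the projection now yields

$$
\begin{aligned}
\|w-\bar g\|^2&\le\langle\bar X-\bar g,w-\bar g\rangle\\
&\le(\delta+\|\mu-\bar g\|)\|w-\bar g\|+\frac2M\sum_k\max_i|\langle\bar X-\mathbb E\bar X,g_{k,i}\rangle| .
\end{aligned}
$$

By Bernstein's inequality, the last term has expectation at most $C\nu\sqrt{(\log N)/n}$. This is $O(\delta^2)$ in both cases.

**[Arm feedback]** For fixed $x\in\mathcal A$, the quantity $\rho_x-\langle m_x,\mu\rangle$ is an average of $n$ martingale differences. Each has magnitude at most $N+1$ and conditional variance at most $N$. Since $|\mathcal A|\le N^M$, Bernstein's martingale inequality gives

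$$
\mathbb E\max_x|\rho_x-\langle m_x,\mu\rangle|\le C\Big(\sqrt{\frac{NM\log N}{n}}+\frac{NM\log N}n\Big)\le C\delta^2 .
$$

By the choice of $w$,

$$
\|w-\mu\|^2\le\|m_{\bar g}-\mu\|^2+4\max_x|\rho_x-\langle m_x,\mu\rangle|.
$$

Lemma B.1, with target $\bar g$ and $b=\|\bar g-\mu\|$, bounds the expectation of the first term by $C(\|\bar g-\mu\|^2+1/n)$. $\square$

**[A polynomial-time arm estimator]** Let $A$ have rows $a_j=-g_{j,I_j}$, and use the ridge estimate $(A^\top A+\lambda I)^{-1}A^\top R$, projected onto the unit ball. Put $\omega_j=-(N/n)\mathbf 1\{I_j\text{ is the clean index}\}$. Then

$$
\mathbb E\|\omega\|^2=N/n,\qquad \mathbb E\|A^\top\omega-\mu\|^2\le N/n,\qquad \mathbb E\|A^\top(R-A\mu)\|^2\le n.
$$

Since $\|\lambda(A^\top A+\lambda I)^{-1}A^\top\|\le\sqrt\lambda$, the mean squared error is at most $C(N/n+\lambda N/n+n/\lambda^2)$. This is $O(\delta^2)$ for $n=\lceil N^2\delta^{-6}\rceil$ and $\lambda=n\delta^2/N$.

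### B.2 Upper Bounds in Theorem 5.1

**[Non-convex losses]** Condition on the start $\Theta$ of an epoch. Before exploitation step $j$, the model has moved by $-(\gamma/M)((j-1)w+e_{j-1})$. By smoothness, Lemma B.1 applies conditionally on $w$, with

$$
b=\|w-\mu\|+\gamma\|w\|\le2\|w-\mu\|+\gamma\|\mu\|.
$$

The epoch ends at $\Theta-\gamma D$, where $D=w+e_M/M$. Lemmas B.1 and B.2 give

$$
\mathbb E\|D-\mu\|^2\le C\delta^2+84\gamma^2\|\mu\|^2\le C\delta^2+\tfrac12\|\mu\|^2 .
$$

Smoothness also gives

$$
F(\Theta-\gamma D)\le F(\Theta)-\tfrac\gamma2\|\mu\|^2+\tfrac\gamma2\|D-\mu\|^2 .
$$

Summing over the $M$ epochs shows that $\mathbb E\|\nabla F(\widehat\Theta)\|^2\le C\delta^2$. With $\delta=c\epsilon$, the total number of iterations is $O(\Lambda\epsilon^{-q-2})$.

**[Convex losses]** Consider one of the first three feedback models, and let $\ell_*=\lceil\log_2(1/\epsilon)\rceil$. At a given $\Theta$, compute estimates $w_0,w_1,\dots$ in order, with accuracies $2^{-\ell}$. After each level $\ell<\ell_*$, continue with probability $1/4$, using a fresh coin. Put

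$$
\widehat g=w_0+\sum_{\ell=1}^{\ell_*}4^\ell\,\mathbf 1\{\text{level }\ell\text{ is reached}\}(w_\ell-w_{\ell-1}).
$$

The adversary cannot see future coins. We may therefore generate the run in which every coin says to continue, and truncate it independently. Lemma B.2 and Minkowski's inequality give

$$
\|\mathbb E\widehat g-\mu\|=\|\mathbb Ew_{\ell_*}-\mu\|\le C\epsilon,\qquad (\mathbb E\|\widehat g\|^2)^{1/2}\le C\ell_* .
$$

Run $S=\ell_*^24^{\ell_*}$ steps of projected gradient descent on the unit ball, using these estimates and step size $1/(\ell_*\sqrt S)$. The usual telescoping of squared distances bounds the expected excess loss of the average iterate by $C(\ell_*/\sqrt S+\epsilon)=O(\epsilon)$.

By Chernoff's bound, every level $\ell$ is reached at most $2S4^{-\ell}$ times, except with probability $\ell_*e^{-\ell_*^2/3}=O(\epsilon)$. Abort and output $0$ if a limit would be exceeded. The number of iterations is then at most

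$$
C\sum_{\ell\le\ell_*}S4^{-\ell}\Lambda2^{q\ell}=O\big(\Lambda\epsilon^{-q}\log^3(1/\epsilon)\big).
$$

Rescaling $\epsilon$ by a constant completes the proof. $\square$

### B.3 Hiding One Gradient in the Pool

A *block* consists of a random hidden vector $v$, a clean sample $y$ with conditional mean $\tau v$, and a pool containing $y$. We take $\tau\asymp\epsilon$, with $\tau/\epsilon$ at least a large constant.

Let $L$ be a large constant multiple of $\log(1/\epsilon)$ for exact and paired feedback, and of $\log(N/\epsilon)$ otherwise, rounded to an integer. Call a probability *negligible* if it is $O(e^{-cL})$. Our union bounds range over polynomially many events in $1/\epsilon$, or in $N/\epsilon$ respectively. Negligible probabilities thus sum to $o(1)$.

**[Gaussian block: exact and paired feedback]** Let $m=\lfloor\log_2N\rfloor$, $d=\lfloor c/(\tau^2L)\rfloor$ and $r=md$. Take

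$$
v\sim\mathcal N(0,I_r/r),\qquad y=\tau v+\xi,\qquad \xi\sim\mathcal N(0,I_r/r).
$$

Split the coordinates into $m$ groups of size $d$. Within one group, $\sqrt r\,y$ has law $\mathcal N(b,I_d)$. Outside a negligible event for $v$, we have $\|b\|^2\le2\tau^2d\le2c/L$.

Let $Q=\mathcal N(0,I_d)$. The density of $\mathcal N(b,I_d)$ relative to $Q$ lies in $[0.8,1.2]$ on the set $\{x:|\langle b,x\rangle|\le0.1\}$. The complement is negligible under both laws. Set the density to one on the complement and normalize. This gives a density $\varrho$ with values in $[1/2,3/2]$, such that $\varrho Q$ is at negligible total variation distance from $\mathcal N(b,I_d)$.

Draw $Y_1,Y_2$ independently from $Q$. Mark $Y_1$ with probability $(1+\varrho(Y_1)-\varrho(Y_2))/2$, and otherwise mark $Y_2$. The marked vector has density

$$
2\,\mathbb E_{Y_2}\frac{1+\varrho(x)-\varrho(Y_2)}2=\varrho(x).
$$

Given the clean sample, the adversary draws the ordered pair from its conditional law given that marked value. It does this in each group. It then presents all $2^m$ concatenations, divided by $\sqrt r$, and pads the pool with zero vectors. The pool contains $y$. Up to a negligible error per group, its law does not depend on $v$.

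**[Sparse block: arm and unpaired feedback]** Let $\mathbf e_{j,i}$, for $j\in[r]$ and $i\in[N-1]$, be orthonormal, and put $\mathbf e_{j,0}=0$. Draw $J_1,\dots,J_r$ independently. Each equals $0$ with probability $1/2$ and is otherwise uniform on $[N-1]$. Define

$$
s_{j,i}=\mathbf e_{j,i}-\mathbb E\mathbf e_{j,J_j},\qquad v=\frac2{\sqrt r}\sum_js_{j,J_j}.
$$

Then $\|s_{j,i}\|\le1$ and $\mathbb E\|v\|^2\in[1,2]$. For a uniform $j$, the clean sample is $y=s_{j,J_j}/\kappa$ and the pool is $(s_{j,i}/\kappa)_{0\le i<N}$. This pool is exactly independent of $v$.

Take $\kappa=C\sqrt L$ for arm feedback and $\kappa=1$ for unpaired feedback. The mean of $y$ is $\tau v$ with $\tau=1/(2\kappa\sqrt r)$, which determines $r$.

**[Common properties]** The restriction on $N$ ensures $r/L\to\infty$. Gaussian concentration and Hoeffding's inequality give, for both blocks and every fixed $\|u\|\le1$,

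$$
\mathbb P\big(\|v\|\notin[\tfrac12,2]\big)\le e^{-cr},\qquad \mathbb P\big(\langle v,u\rangle>\tfrac1{128}\big)\le e^{-cr}. \tag{3}
$$

**[The block game]** A player receives pools independent of $v$ and makes $n$ adaptive queries. A query is a matrix $A$ with $B$ rows. Its response is given below, with fresh $y$ and fresh $\zeta\sim\mathcal N(0,I_B)$. Along the way, the player names at most $(B+1)(n+2)$ vectors $u$ in the unit ball. It wins if one of them has $\langle v,u\rangle>1/128$.

| Feedback | Response | Restriction | Budget $n_0$ |
|---|---|---|---|
| Exact | $Av$ | none | $cr$ |
| Paired | $Ay$ | none | $cr/\tau^2$ |
| Arm | $\kappa Ay+\zeta$ | $\lVert A\rVert_F\le1$ | $cNr^3/\log N$ |
| Unpaired | $\tau Av+\zeta$ | $\lVert A\rVert_F\le C\tau$ | $cNr^3/(\tau^2\log N)$ |

**Lemma B.3.** *If $n\le n_0$, every player wins with probability at most $1/2$.*

**Proof. [Exact feedback]** Let $P$ project onto the span of the rows queried so far. Conditionally on the responses, $(I-P)v\sim\mathcal N(0,(I-P)/r)$. The quantity $\|Pv\|^2$ is nondecreasing, and its final expectation is at most $nB/r$. For small $c$, Markov's inequality gives $\|Pv\|\le1/256$ throughout with probability at least $3/4$. Each named $u$ has $\langle(I-P)v,u\rangle>1/256$ with conditional probability $e^{-\Omega(r)}$. A union bound proves the claim.

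**[Reduction to information]** Let $X$ be the transcript in one of the other games. If $X$ and $v$ were independent, (3) would bound the winning probability by $e^{-\Omega(r)}$, because $\log n_0=o(r)$. Data processing for the indicator of a win gives

$$
\mathbb P(\text{win})\le C\,\frac{I(v;X)+\log2}{r}. \tag{4}
$$

**[Paired feedback]** We may assume that the rows of each query are orthonormal. The posterior of $v$ is Gaussian with covariance at most $I_r/r$. One response therefore carries information at most $\frac B2\log(1+\tau^2)$. Thus $I(v;X)\le nB\tau^2/2$, and (4) applies.

**[Arm and unpaired feedback]** Fix $j$ and the other indices $J_{-j}$. Let $P_i$ be the law of the transcript when $J_j=i$, and let $A_{j,i}$ be the corresponding column of a query.

For arm feedback, a response is a uniform mixture of $r$ unit-covariance Gaussians whose means have norm at most one. Changing $J_j$ from $0$ to $i$ shifts one mean by $A_{j,i}$. Let $\varphi$ be the standard Gaussian density. Both mixture densities are at least $e^{-\|x\|-1/2}\varphi(x)$, and they differ by at most

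$$
r^{-1}\|A_{j,i}\|(1+\|x\|)e^{\|x\|}\varphi(x).
$$

Their $\chi^2$ divergence, and hence their KL divergence, is at most $C\|A_{j,i}\|^2/r^2$. For unpaired feedback, the same KL bound follows from the formula for a Gaussian shift.

Let $\chi$ be the bound on $\|A\|_F^2$. An expectation of a nonnegative variable given $J_j=0$ is at most twice its unconditional expectation. The chain rule for KL divergence therefore gives

$$
\sum_j\mathbb E_{J_{-j}}\frac1{N-1}\sum_{i\ge1}\mathrm{KL}(P_0\|P_i)\le\frac{Cn\chi}{Nr^2}. \tag{5}
$$

Let $\bar P$ be the mixture of the $P_i$ under the prior of $J_j$, and let $\mathsf H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. We have $dP_i/d\bar P\le2N$, and $t\log t-t+1\le C(\log N)(\sqrt t-1)^2$ on $[0,2N]$. The triangle inequality, convexity and $\mathsf H^2\le\mathrm{KL}$ then give

$$
\mathbb E_i\,\mathrm{KL}(P_i\|\bar P)\le C\log N\;\mathbb E_i\mathsf H^2(P_i,\bar P)\le4C\log N\;\mathbb E_i\,\mathrm{KL}(P_0\|P_i).
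$$

Independence of the $J_j$ implies $I(v;X)\le\sum_jI(J_j;X\mid J_{-j})$. By (5), this is at most $Cn\chi\log N/(Nr^2)$. Now apply (4). $\square$

Substituting $r$, the four budgets have orders

$$
\frac{\log N}{\epsilon^2L},\qquad \frac{\log N}{\epsilon^4L},\qquad \frac{N}{\epsilon^6L^3\log N},\qquad \frac N{\epsilon^8\log N}. \tag{6}
$$

### B.4 Lower Bounds for Convex Losses

**[Simulating rewards]** Consider task losses of the form

$$
f(\Theta;\mathcal T)=f_0(\Theta)-\langle y,\Phi(\Theta)\rangle+\langle z,\Theta^{(0)}\rangle . \tag{7}
$$

Here $f_0$ is an independent random function of known law, and $\Phi$ is a known $C$-Lipschitz map. The last term is present only for arm feedback. In that case $\Theta^{(0)}\in\mathbb R^L$ consists of extra coordinates that appear nowhere else, and $z\sim\mathcal N(0,I_L/L)$. The adversary gives each decoy an independent copy of $z$.

Exact and paired rewards are linear queries to $v$ and $y$, plus terms the player can simulate. If $\|\Phi\|\le\tau$, unpaired rewards are also simulated by valid queries of the block game.

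For arm feedback, let $z_i$ be the extra component of candidate $i$. Outside negligible events, $\|z_i\|^2\ge3/4$ and $|\langle z_i,z_{i'}\rangle|\le1/(4B)$ for $i\ne i'$. So the Gram matrix of any $B$ of them is at least $I/2$. After division by $h$ and removal of the $f_0$ term, the reward of arm $i$ is

$$
\langle y,a_i\rangle-\langle z,z_i\rangle,\qquad \|a_i\|\le C,
$$

with $a_i$ known. The noise vector has known covariance at least $I/(2L)$. The rewards can thus be simulated from $(\sqrt{2L}\langle y,a_i\rangle)_i+\zeta$ by rescaling and adding independent Gaussian noise. With $\kappa=C\sqrt L$, this is a valid arm query.

**[Making the instance admissible]** We condition the hidden vectors on the norm bounds used above. We replace $\xi$ and $z$ by zero when their norms exceed $2$, which preserves their means. We also replace by zero any decoy gradient whose norm exceeds a large constant. The resulting process can be coupled to the ideal one, which has untruncated variables and block pools independent of $v$, so that they differ with probability $o(1)$. Finally, we multiply all losses by a small constant to meet the normalizations of Section 3. This cannot make the feedback more informative. The same conventions apply in Subsection B.5.

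**[Conclusion]** Take $\Theta=(\Theta^{(0)},\Theta^{(1)})$, $f_0=0$ and $\Phi(\Theta)=\Theta^{(1)}$. Before rescaling, the excess loss is $\tau(\|v\|-\langle v,\widehat\Theta^{(1)}\rangle)$. If $K\le n_0$, Lemma B.3 and (3) show that it is at least $\tau/4$ with probability at least $1/2-o(1)$. Since $\tau/\epsilon$ is large, the learner fails on some instance. The first three bounds in (6) are the convex lower bounds. $\square$

### B.5 Lower Bounds for Non-Convex Losses

**[The chain]** Take $H=\lceil\tau^{-2}\rceil$ independent blocks with hidden vectors $v_1,\dots,v_H$. Write $\Theta=(\Theta^{(0)},\tau\theta_1,\dots,\tau\theta_H)$, and set

$$
u_t=\frac{\theta_t}{\sqrt{1+\|\theta_t\|^2}},\qquad x_t=\langle v_t,u_t\rangle\in[-2,2],\qquad x_0=1 .
$$

Let $\Gamma$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put $\Psi(x)=\Gamma(64x-1)$, and define

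$$
F(\Theta)=\tau^2\sum_{t=1}^H\Big[\sqrt{1+\|\theta_t\|^2}-\Psi(x_{t-1})(2+x_t)\Big].
$$

Each bracket involves at most two consecutive blocks, and its first two derivatives in $\theta$ are bounded. Hence $F$ is $C$-smooth, $\|\nabla F\|\le C\tau\sqrt H\le C$, and $F(0)-\inf F\le4\tau^2H\le C$.

**Lemma B.4.** *If $x_t<1/32$ for some $t$, then $\|\nabla F(\Theta)\|\ge\tau/100$.*

**Proof.** Take the first such $t$. The gradient of $F$ in that block, divided by $\tau$, is

$$
G=u_t-\lambda(I-u_tu_t^\top)v_t,\qquad \lambda=\big[1+\Psi'(x_t)(2+x_{t+1})\big]\sqrt{1-\|u_t\|^2},
$$

where the $\Psi'$ term is absent if $t=H$. The factor in brackets is at least one. If $\lambda\le1/4$, then $\|u_t\|>0.96$ and $\|G\|\ge0.46$. Otherwise,

$$
-\langle G,v_t\rangle=\lambda(\|v_t\|^2-x_t^2)-x_t\ge\tfrac1{16}-\tfrac14x_t^2-x_t>0.03,
$$

because $x_t\in[-2,1/32]$. Divide by $\|v_t\|\le2$. $\square$

**[Tasks and pools]** Define the gates

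$$
\psi_t=\Psi(x_{t-1})\Big[1-\Gamma\Big(\sum_{s\ge t}(128x_s-1)_+^2\Big)\Big].
$$

At most one gate is nonzero at any point. Indeed, $\psi_t>0$ requires $x_{t-1}>1/64$, which closes all earlier gates. Each gate is nonnegative, so its gradient vanishes wherever it does. Its gradient in $\theta$ is bounded by $C$, because $\Gamma'$ vanishes when the sum exceeds one.

A task consists of independent block samples $y_1,\dots,y_H$ and, for arm feedback, a vector $z$. Its loss is

$$
f(\Theta;\mathcal T)=F(\Theta)-\tau\sum_t\psi_t\langle y_t-\tau v_t,u_t\rangle+\langle z,\Theta^{(0)}\rangle .
$$

Then $\mathbb Ef=F$, $\|\nabla f\|\le C$, and $\nabla f$ is $(C/\tau)$-Lipschitz. At any point, the gradient depends on at most one sample $y_t$, the one with an open gate. The adversary forms the pool of that block and presents the corresponding $N$ gradients. If no gate is open, the candidates differ only through $z$.

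**[Reduction to successive block games]** Call a point *$t$-blind* if $x_s\le1/128$ for all $s\ge t$. At such a point, the terms with index above $t$ do not involve any hidden vector, and $\psi_t=\Psi(x_{t-1})$. The two terms containing $v_t$ combine into $-\tau\Psi(x_{t-1})\langle y_t,u_t\rangle$. Thus both the value and the gradient of $f$ agree with those of a function of the form (7), where

$$
\Phi(\Theta)=\tau\Psi(x_{t-1})u_t .
$$

This map is $C$-Lipschitz and has norm at most $\tau$. Both $\Phi$ and the law of $f_0$ are determined by $v_1,\dots,v_{t-1}$. If gate $t$ is open, the candidates are known images of the pool of block $t$, apart from their independent $z$ components. Otherwise they can be generated from the earlier hidden vectors alone.

Run the learner against the following oracle. It keeps a counter $t$, initially $1$. Whenever the learner submits an iterate, a set of evaluation points or its output, the oracle increases $t$ for as long as some submitted point has $x_t>1/128$. It then answers using the $t$-blind formula. The game stops when the counter exceeds $H$.

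At the moment of a submission, the vectors $v_s$ with $s>t$ are independent of the submitted points. By (3), with probability $1-o(1)$, no submitted point ever has $x_s>1/128$ for such an $s$. On this event all answers are computed at blind points, so they agree with the true oracle.

**[Assembling the results]** Condition on $v_1,\dots,v_{t-1}$ and on the history when the counter reaches $t$. The vector $v_t$ still has its prior law. By Subsection B.4, the stage that follows can be simulated by a block game for $v_t$, with one query per iteration. The named vectors are the values of $u_t$ at submitted points, and the counter advances only after a win.

Extend the learner beyond its horizon by having it repeat its output, and round $n_0$ down to an integer. By Lemma B.3, each stage answers at least $n_0$ queries with conditional probability at least $1/2$. The number of iterations needed to pass all stages therefore stochastically dominates $n_0\cdot\mathrm{Binomial}(H,1/2)$.

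If $K\le n_0H/4$, then with probability $1-o(1)$ the output is $t$-blind for some $t\le H$. By Lemma B.4, its gradient has norm at least $\tau/100$. Since $\tau/\epsilon$ is large, the learner fails on some instance, also after rescaling. Hence $K^*(\epsilon)\ge c\,n_0\epsilon^{-2}$. Substituting (6) gives all four non-convex lower bounds and completes the proof of Theorem 5.1. $\square$
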